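# The Running Maximum in the Yu–Neely Primal-Dual Method Cannot Be Replaced by a Fading Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel primal-dual method of Yu and Neely (2017) solves convex programs with nonlinear constraints on a bounded set with error $O(1/t)$, provided a Lagrange multiplier exists. Its proximal parameter is the running maximum of a curvature bound, so a step size that has been reduced never recovers. This paper studies all rules that keep the parameter between the current curvature bound and a constant multiple of a maximum in which old values fade. If the memory lasts $W$ iterations, there is a program with four variables and two constraints on which the iterates oscillate forever and the objective error of the running average stays $\Omega(1/W)$. If the memory fades at all, however slowly, then neither the objective error nor the constraint violation has a dimension-free $O(1/t)$ bound. For a maximum discounted by $1-\delta(t)$ at iteration $t$, the dimension-free $O(1/t)$ guarantee holds if and only if $\sum_t\delta(t)<\infty$. Under a uniform Slater condition, $\delta(t)=t^{-\gamma}$ with $0<\gamma<1$ gives worst-case objective error $\Theta(t^{-\gamma})$.

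**Key words.** constrained convex programs, virtual queues, adaptive step sizes, lower bounds, convergence time

**AMS subject classifications.** 90C25, 90C30

## 1. Introduction

Consider the constrained composite convex program

$$
\min_{\mathbf x\in\mathcal X}\ F(\mathbf x)=f(\mathbf x)+\tilde f(\mathbf x)\quad\text{s.t.}\quad G_k(\mathbf x)=g_k(\mathbf x)+\tilde g_k(\mathbf x)\le0,\quad k=1,\dots,m. \tag{1}
$$

The set $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and all functions are convex. The functions $\tilde f,\tilde g_k$ are separable, while $f,g_k$ have Lipschitz gradients with moduli $L_f,L_{g_k}$. Write $\mathbf G$ and $\mathbf L_{\mathbf g}$ for the stacked vectors and $\|\cdot\|$ for the Euclidean norm. The assumptions are those of [1].

**Assumption 1.** There is an optimal solution $\mathbf x^*$, with value $F^*$, and $\mathbf G$ is Lipschitz on $\mathcal X$ with modulus $\beta$.

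**Assumption 2.** There is $\boldsymbol\lambda^*\ge\mathbf 0$ such that $F(\mathbf x)+\boldsymbol\lambda^{*\mathsf T}\mathbf G(\mathbf x)\ge F^*$ on $\mathcal X$.

**Assumption 3.** The diameter of $\mathcal X$ is at most $R$, and $\|\mathbf G(\mathbf x)\|\le C$ on $\mathcal X$.

We call $\beta,L_f,\|\mathbf L_{\mathbf g}\|,\|\boldsymbol\lambda^*\|,R,C$ the *constants* of the program. An error is *uniformly* $O(1/t)$ if $t$ times the error is bounded above over all $t\ge1$, all starting points, and all programs of any dimension whose constants obey any given bound.

### 1.1. The Yu–Neely Method

> **Algorithm 1** (Algorithm 3 in [1]). Take $\mathbf x(-1)\in\mathcal X$ and $Q_k(0)=\max\{0,-G_k(\mathbf x(-1))\}$. For $t=0,1,\dots$, put $\mathbf w(t)=\mathbf Q(t)+\mathbf G(\mathbf x(t-1))$, select $\alpha(t)>0$, and perform these steps.
>
> - Let $\mathbf x(t)$ minimize over $\mathcal X$ the function
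> $$\nabla f(\mathbf x(t-1))^{\mathsf T}\mathbf x+\tilde f(\mathbf x)+\sum_k w_k(t)\big[\nabla g_k(\mathbf x(t-1))^{\mathsf T}\mathbf x+\tilde g_k(\mathbf x)\big]+\alpha(t)\|\mathbf x-\mathbf x(t-1)\|^2.$$
> - Set $Q_k(t+1)=\max\{-G_k(\mathbf x(t)),\,Q_k(t)+G_k(\mathbf x(t))\}$.
> - Output $\overline{\mathbf x}(t+1)=\frac1{t+1}\sum_{\tau=0}^t\mathbf x(\tau)$.

The analysis of a single iteration requires $\alpha(t)$ to be at least the curvature bound

$$
a(t)=\tfrac12\big[\beta^2+L_f+\mathbf w(t)^{\mathsf T}\mathbf L_{\mathbf g}\big].
$$

The conference paper [2] uses a constant step size that depends on a multiplier bound. The rule introduced in [1] is $\alpha(t)=\max_{s\le t}a(s)$, which needs no such bound. By Theorem 2 of [1], it makes both $F(\overline{\mathbf x}(t))-F^*$ and $\max_kG_k(\overline{\mathbf x}(t))$ uniformly $O(1/t)$.

Under this rule, one early peak of the queues shortens every later step. It is natural to try $\alpha(t)=a(t)$ instead, or a sliding window, or an occasional reset. This paper determines what such changes cost.

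### 1.2. Earlier Work on Varying Step Sizes

Ouyang and Xu [3] show that deterministic first-order methods cannot beat the order $1/t$ under affine constraints, measured by absolute objective error and Euclidean violation. That result does not say which parameter rules attain this order.

Convergence proofs for splitting methods with varying parameters commonly assume that the relative changes are summable. Examples are He, Yang and Wang [4], Combettes and Vũ [5], and Goldstein, Li and Yuan [6]. In these works summability is a sufficient condition. The line searches of Malitsky and Pock [7] and of Hamedani and Aybat [8] adjust the primal and dual steps together, whereas Algorithm 1 has a fixed dual step.

The closest negative result we know is due to Reddi, Kale and Kumar [9]. They show that exponential forgetting in the step size of Adam can prevent convergence, and they repair it with a running maximum. Their examples use online or stochastic losses, which supply the disturbance from outside. Here the program is fixed and deterministic, so the algorithm must sustain the disturbance itself. To our knowledge, neither nonconvergence under bounded memory nor the necessity of summability was known for Algorithm 1.

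### 1.3. New Results

**Definition 1.** Fix $\kappa\ge1$ and weights $\omega(s,t)\in[0,1]$ for $0\le s\le t$, with $\omega(t,t)=1$. A *$(\kappa,\omega)$-rule* is any way of selecting parameters such that

$$
a(t)\le\alpha(t)\le\kappa\max_{0\le s\le t}\omega(s,t)\,a(s)\qquad\text{for all }t. \tag{2}
$$

The weights are *fading* if $\lim_{t\to\infty}\omega(s,t)=0$ for each $s$.

The selection within the interval (2) may depend on the whole history and on the program. The rule of [1] has $\kappa=1$ and $\omega\equiv1$. Any window whose left endpoint tends to infinity gives fading weights, and $\kappa$ allows for safety factors and rounding. Another example is the *discounted rule*

$$
\alpha(0)=a(0),\qquad\alpha(t)=\max\{(1-\delta(t))\alpha(t-1),\,a(t)\}, \tag{3}
$$

for a fixed sequence $\delta(t)\in[0,1]$. It has $\kappa=1$ and $\omega(s,t)=\prod_{\tau=s+1}^t(1-\delta(\tau))$. These weights are fading exactly when $\sum_t\delta(t)=\infty$.

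Theorem 1 shows that bounded memory can prevent convergence. Theorem 2 shows that no rule with fading weights is uniformly $O(1/t)$. Theorem 3 and Corollary 1 give the corresponding upper bounds for (3).

The lower bounds concern Algorithm 1 under (2). They do not cover methods that rescale the dual step, restart the queues, or use a line search that accepts $\alpha(t)<a(t)$.

## 2. Preliminaries and Basic Analysis

### 2.1. Properties of the Virtual Queues

The first two lemmas hold for every choice of $\alpha(t)$.

**Lemma 1** (Lemmas 5, 6 and 8 in [1]). *We have $\mathbf Q(t)\ge\mathbf 0$, $\mathbf w(t)\ge\mathbf 0$ and $\|\mathbf Q(0)\|\le\|\mathbf G(\mathbf x(-1))\|$. For $t\ge1$,*

$$
\|\mathbf Q(t)\|\ge\|\mathbf G(\mathbf x(t-1))\|,\qquad\sum_{\tau<t}G_k(\mathbf x(\tau))\le Q_k(t),\qquad\sum_{\tau<t}[F(\mathbf x(\tau))-F^*]\ge-\|\boldsymbol\lambda^*\|\|\mathbf Q(t)\|.
$$

Define ordinary queues by $Z_k(0)=0$ and $Z_k(t+1)=[Z_k(t)+G_k(\mathbf x(t))]_+$.

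**Lemma 2.** *For all $t\ge0$,*

$$
w_k(t+1)=\big[w_k(t)+2G_k(\mathbf x(t))-G_k(\mathbf x(t-1))\big]_+. \tag{4}
$$

*If $|G_k(\mathbf x(\tau))|\le b$ for $-1\le\tau<t$, then $|w_k(t)-Z_k(t)|\le2b$.*

*Proof.* Put $e_\tau=G_k(\mathbf x(\tau))$. Adding $e_t$ to the update of $Q_k$ gives (4). Unrolling both recursions gives

$$
Z_k(t)=\max_{0\le s\le t}\sum_{\tau=s}^{t-1}e_\tau,\qquad
w_k(t)=\max_{0\le s\le t}\Big\{\sum_{\tau=s}^{t-1}e_\tau+e_{t-1}-e_{s-1}+\mathbf 1_{\{s=0\}}[e_{-1}]_+\Big\}.
$$

Corresponding terms differ by at most $2b$. ∎

### 2.2. A Drift-Plus-Penalty Inequality

Let $\Phi(t)=\frac12\|\mathbf Q(t)\|^2-\frac12\|\mathbf G(\mathbf x(t-1))\|^2$. The next statement is Lemma 9 of [1] with an arbitrary comparison point, and the argument is the same.

**Lemma 3.** *If $\alpha(t)\ge a(t)$, then for every $\mathbf x\in\mathcal X$,*

$$
\Phi(t+1)-\Phi(t)+F(\mathbf x(t))\le F(\mathbf x)+\mathbf w(t)^{\mathsf T}\mathbf G(\mathbf x)+\alpha(t)\big[\|\mathbf x-\mathbf x(t-1)\|^2-\|\mathbf x-\mathbf x(t)\|^2\big]. \tag{5}
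$$

*Proof.* Write $\mathbf G_t=\mathbf G(\mathbf x(t))$. Use strong convexity of the primal subproblem, the descent lemma at $\mathbf x(t)$, and convexity at $\mathbf x$. They show that

$$
F(\mathbf x(t))+\mathbf w(t)^{\mathsf T}\mathbf G_t+\tfrac12\beta^2\|\mathbf x(t)-\mathbf x(t-1)\|^2
$$

is at most the right side of (5). Also, $\|\mathbf Q(t+1)\|^2\le\|\mathbf G_t\|^2+\|\mathbf Q(t)+\mathbf G_t\|^2$ gives

$$
\Phi(t+1)-\Phi(t)\le\mathbf w(t)^{\mathsf T}\mathbf G_t+\tfrac12\|\mathbf G_t-\mathbf G_{t-1}\|^2.
$$

Lipschitz continuity of $\mathbf G$ completes the proof. ∎

The last term of (5) explains the examples below. In them, the iterate approaches $\mathbf x^*$ while $\alpha(t)$ is large and moves away while $\alpha(t)$ is small. Each round trip leaves a surplus, which appears as objective error.

### 2.3. Common Structure of the Examples

In both examples $\tilde f=0$, $\tilde{\mathbf g}=\mathbf 0$, and $F$ is affine. The constraints are numbered from $0$ and are affine, except for one term $\frac L2z^2$ in $G_0$. Thus $L_f=0$ and $\mathbf L_{\mathbf g}=(L,0,\dots,0)$, and the Hessian of the Lagrangian has norm exactly $\mathbf w^{\mathsf T}\mathbf L_{\mathbf g}$ at every point. We will check that $\beta=1$ is valid.

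Put $A(t)=2\alpha(t)$. The primal update is a projected gradient step on $F+\mathbf w(t)^{\mathsf T}\mathbf G$ with step size $1/A(t)$, and (2) becomes

$$
1+Lw_0(t)\le A(t)\le\kappa\max_{s\le t}\omega(s,t)\,[1+Lw_0(s)]. \tag{6}
$$

Some variables act as switches. Given a constant $\bar A$, a *valve of rate $q$* is a quantity $y\in[0,1]$ whose actual decision variable is $\rho y\in[0,\rho]$, where $\rho^2=q/(2\bar A)$. It enters the program linearly through $qy$. A term $\pm qy$ therefore contributes a Jacobian entry of size $\sqrt{2\bar Aq}$.

**Lemma 4.** *Suppose that $A(t)\le\bar A$, that the projection at iteration $t$ acts coordinatewise, and that the coefficient of $y$ in $F+\mathbf w(t)^{\mathsf T}\mathbf G$ is $-q\pi(t)$. Then $y(t)=1$ if $\pi(t)\ge\frac12$, and $y(t)=0$ if $\pi(t)\le-\frac12$.*

*Proof.* Before projection onto $[0,1]$, the value of $y$ changes by $q\pi(t)/(\rho^2A(t))=2\pi(t)\bar A/A(t)$. ∎

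## 3. Lower Bounds for Algorithm 1

### 3.1. Rules with Bounded Memory

This subsection shows that the method need not converge when old curvature bounds are forgotten after $W$ iterations. The case $W=1$ includes the rule $\alpha(t)=a(t)$. The example also satisfies the following condition.

**Assumption 4** (Slater condition). There are $\hat{\mathbf x}\in\mathcal X$ and $\zeta,D>0$ such that $G_k(\hat{\mathbf x})\le-\zeta$ for all $k$ and $F(\hat{\mathbf x})-\min_{\mathcal X}F\le D$.

**Theorem 1.** *For each $\kappa\ge1$ there are $\theta\in(0,1)$ and $c_1,c_2>0$ with the following property. For each integer $W\ge1$ there are a program with four variables and two constraints, and a starting point, such that:*

1. *Assumptions 1–4 hold. The constants of the program, $1/\zeta$ and $D$ are bounded in terms of $\kappa$ alone.*
2. *Let $T\le\infty$, and suppose $\omega(s,t)\le\theta$ whenever $s\le t-W$ and $t<T$. Then every $(\kappa,\omega)$-rule gives*
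$$
F\Big(\frac1{t-s}\sum_{\tau=s}^{t-1}\mathbf x(\tau)\Big)-F^*\ge\frac{c_1}W-\frac{c_2}{t-s}\qquad\text{for all integers }0\le s<t\le T.
$$

*If $T=\infty$, the iterates do not converge and $\liminf_t[F(\overline{\mathbf x}(t))-F^*]\ge c_1/W$.*

*Proof.* In this proof $O(\cdot)$ hides absolute constants. Let $P=P_0\kappa$, where $P_0$ is a sufficiently large absolute constant, and set

$$
L=16P^3,\qquad\bar A=\kappa(1+LP),\qquad\theta=\frac1{1+LP},\qquad J=\frac1{W\lceil64\bar A\rceil}.
$$

**The program.** The variables are $\xi\in[-1,1]$, $z\in[0,\frac1{2L}]$, and two valves $y_+,y_-$ of rate $2J$. Define

$$
\ell_0=J(1-2y_+-2y_-),\qquad\ell_1=J(4\xi-2y_++2y_-),
$$

$$
G_0=\ell_0+\tfrac L2z^2-\tfrac z2,\qquad G_1=\ell_1-\tfrac z2,\qquad F=-P\ell_0-2P\ell_1+5Pz.
$$

The squared Frobenius norm of the Jacobian is at most $16J^2+16\bar AJ+\frac12\le1$. So $\beta=1$, $R=3$ and $C=1$ are valid.

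We have $F+PG_0+2PG_1=\frac{PL}2z^2+\frac72Pz\ge0$. At $\xi=z=0$ and $y_\pm=\frac14$, the functions $F,G_0,G_1$ all vanish. Hence $F^*=0$ and $\boldsymbol\lambda^*=(P,2P)$ is a multiplier. Changing $z$ to $\frac1{2L}$ at that point gives Assumption 4 with $\zeta=\frac1{8L}$ and $D=1$. This proves part 1.

**The dynamics.** Start from $\xi=1$ and $y_\pm=z=0$. Put $u=Z_0$ and $v=Z_1-2P$. We follow the orbit by induction on $t$, maintaining $w_0\le P$ and $w_1\le4P$. The path found below satisfies both bounds with a margin of order $P$.

These bounds give $A(t)\le\bar A$. They also keep $z=0$, because the derivative of the Lagrangian in $z$ there is $5P-(w_0+w_1)/2>0$. By Lemma 2, $w_0$ and $w_1-2P$ are within $12J\le\min\{\frac14,\frac1L\}$ of $u$ and $v$. The valves have $\pi_\pm=w_0\pm(w_1-2P)-P$. Therefore

$$
y_\pm=1\ \text{ if }u\pm v\ge P+1,\qquad y_\pm=0\ \text{ if }u\pm v\le P-1, \tag{7}
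$$

$$
\xi(t)=\Big[\xi(t-1)-\frac{4J(w_1(t)-2P)}{A(t)}\Big]_{-1}^{1}. \tag{8}
$$

Call $1/J$ iterations one *unit* of time. Call $t$ a *left launch* if

$$
u(t)=0,\qquad\xi(t-1)=1,\qquad-P-1<v(t)\le-P.
$$

A *right launch* is the mirror image under $(\xi,v,y_+,y_-)\mapsto(-\xi,-v,y_-,y_+)$.

Initially $(u,v)=(0,-2P)$. By (7) and (8), we have $\xi=y_-=1$ and $y_+=u=0$ while $v$ rises at $6$ per unit. A left launch occurs within $P/6$ units. The queue $Z_1$ is not truncated during this time, and it stays positive on the rest of the path.

We next show that every left launch is followed by a right launch.

*Step 1: crossing with $\xi$ almost frozen.* As long as $\xi\ge1-1/P$, both $v-u$ and $v+u$ increase by at least $J/2$ per iteration. So the orbit crosses each strip $|u\pm v-P|<1$ at most once, in $O(1)$ units.

After it leaves the strip $|u-v-P|<1$, both valves are closed. The velocity of $(u,v)$ is then $(1,\,4+O(1/P))$ per unit. The orbit reaches the other strip after $2P/5+O(1)$ units, at

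$$
(u,v)=(2P/5,\ 3P/5)+O(1).
$$

Beyond that strip, $y_+=1$ and $y_-=0$, and the velocity is $(-1,\,2+O(1/P))$. The step ends when $u$ falls below $1$. This takes another $2P/5+O(1)$ units, and then $v=7P/5+O(1)$.

It remains to justify $\xi\ge1-1/P$. By (8), $\xi$ can decrease only when $v>-1$. On that part of the path $u\ge1$, so (6) gives $A(t)\ge L/2$. The step lasts at most $P$ units. The total decrease of $\xi$ is therefore at most

$$
P\cdot\frac{4\cdot2P}{L/2}=\frac1P,
$$

so the inequality cannot fail for a first time during the step.

*Step 2: forgetting and reversal.* During the next $O(1)$ units, $v=7P/5+O(1)$ whatever $\xi$ does. Thus $y_+=1$ and $y_-=0$. Within one unit, $u$ reaches $0$ and stays there. One further unit contains at least $W$ iterations, after which (6) gives

$$
A(t)\le\kappa\max\{\theta(1+LP),\,1+12JL\}\le2\kappa.
$$

By (8), $\xi$ now falls by at least $4P/(2\kappa)\ge2$ per unit until it reaches $-1$. This takes at most one more unit.

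*Step 3: return.* Now $\xi=-1$, $y_+=1$ and $y_-=u=0$. The value $v$ falls at $6$ per unit, and a right launch occurs after $P/15+O(1)$ units. Throughout this step $\ell_0=-J$, so truncation at zero adds $J$ to $Z_0$ at each iteration.

The three steps last $13P/15+O(1)\le P$ units. Truncation adds at least $P/15-O(1)\ge P/20$ to $Z_0$ during them. By symmetry, the same holds from a right launch to the next left launch. In particular, $\xi$ alternately reaches $1$ and $-1$.

**The error.** The interval $[s,t]$ contains at least $J(t-s)/P-2$ complete passages between launches. Hence

$$
\sum_{\tau=s}^{t-1}\ell_0(\mathbf x(\tau))\le P-\frac P{20}\Big[\frac{J(t-s)}P-2\Big],\qquad
\sum_{\tau=s}^{t-1}\ell_1(\mathbf x(\tau))=v(t)-v(s)\le4P.
$$

It follows that $\sum_{\tau=s}^{t-1}F(\mathbf x(\tau))\ge PJ(t-s)/20-10P^2$. Since $F$ is affine and $F^*=0$, part 2 follows. ∎

### 3.2. Rules with Arbitrarily Slowly Fading Memory

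The preceding example has a fixed time scale, so a growing memory eventually outlasts it. This subsection uses a chain of blocks, each much slower than the one before. Each block incurs a fixed amount of error, waits until the rule has forgotten, and then starts the next block.

For fading weights and $\theta\in(0,1)$, let $h_\theta(s)$ be the least integer $h>s$ such that $\omega(s',t)\le\theta$ for all $s'\le s$ and $t\ge h$. This function is finite and nondecreasing.

**Theorem 2.** *For each $\kappa\ge1$ there are $\theta\in(0,1)$, $c>0$ and an integer $\mu$ with the following property. Let $\omega$ be fading, and define $T_0=1$ and $T_{k+1}=\mu\,h_\theta(\mu T_k)$. For all integers $N\ge\mu$ and $T\ge T_N$, there is a program with $2N+2$ variables and $N+2$ constraints that satisfies Assumptions 1–3 with*

$$
\beta=1,\quad L_f=0,\quad\|\mathbf L_{\mathbf g}\|\le\mu,\quad\boldsymbol\lambda^*=\mathbf 0,\quad R=3,\quad C=1,
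$$

*and a starting point from which every $(\kappa,\omega)$-rule gives:*

1. $F(\overline{\mathbf x}(T))-F^*\ge cN/T$.
2. $\max_kG_k(\overline{\mathbf x}(T))\ge c\sqrt N/T$.
3. *$F(\mathbf x(t))-F^*\ge cN/T$ for every $t$ with $T_N\le t\le T$.*

*In particular, neither the objective error nor the constraint violation is uniformly $O(1/t)$.*

The objective will be linear. So part 3 with $T=2T_N$ shows that averaging only the second half of the iterates does not restore the objective bound.

*Proof.* Set

$$
P=2\kappa+5,\quad K=32(P+3),\quad B=64\kappa K,\quad L=KB,\quad\bar A=2\kappa L,\quad\theta=\frac1{1+L}.
$$

In this proof $O(\cdot)$ hides constants that depend only on $\kappa$. Let $M$ be an integer that is sufficiently large in terms of $\kappa$, and put $\sigma=(8M)^{-1/2}$ and $\mu=2M^3$. Starting from $t_1=1$, define for $1\le k\le N$

$$
t_k'=M^2t_k,\qquad t_k''=2Mt_k',\qquad t_k'''=h_\theta(t_k''),\qquad t_{k+1}=M^2t_k''',
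$$

$$
p_k=\frac1{Mt_k},\qquad q_k=\frac1{Mt_k'},\qquad r_k=\frac1{Mt_k'''}.
$$

Then $M^N\le t_{N+1}\le T_N$. The sequence $p_1,q_1,r_1,p_2,\dots$ starts at $1/M$ and decreases by a factor of at least $M$ at each step. Put $q_{N+1}=\sigma\sqrt N/(4T)\le1/M$.

**The program.** The variables are $\xi_1,\dots,\xi_N\in[0,1]$, $z\in[0,\frac1{2L}]$, and valves $y_k$ of rate $q_k$ for $1\le k\le N+1$. Let $\mathcal X$ be this box intersected with $\{\sum_k\xi_k^2\le4\}$. With the convention $\xi_{N+1}=0$, define

$$
\begin{aligned}
F&=\sum_{k=1}^N\Big(\frac{p_k\xi_k}K+Pq_ky_k\Big)+\frac{\sigma\sqrt N}2\,q_{N+1}y_{N+1},\\
G_0&=\sum_{k=1}^N\Big(\frac{p_k\xi_k}B-q_ky_k\Big)+\frac L2z^2,\\
G_k&=p_k\xi_k-q_ky_k-r_k(1+\xi_{k+1}),\qquad1\le k\le N,\\
G_{N+1}&=\frac\sigma{\sqrt N}\sum_{k=1}^Nq_ky_k-q_{N+1}y_{N+1}.
\end{aligned}
$$

The origin is feasible and $F\ge0$ on $\mathcal X$. So $F^*=0$ and $\boldsymbol\lambda^*=\mathbf 0$ is a multiplier. The squared Frobenius norm of the Jacobian is at most $\frac14+O(1/M)$. The squared diameter is at most $8+\frac1{4L^2}+O(1/M)$, and $\|\mathbf G\|\le\frac1{8L}+O(1/M)$. The stated constants are therefore valid.

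**The dynamics.** Start with $\xi_1=1$ and all other variables zero. Then $z$ stays zero, and Lemma 2 gives $w_k=Z_k+O(1/M)$ for all $k$ and $t$. We maintain three bounds by induction on $t$:

$$
w_0(t)\le1,\qquad\frac{\sigma w_{N+1}(t)}{\sqrt N}\le\frac14,\qquad\sum_k\xi_k(t)^2\le3\ \text{ after projection onto the box alone}. \tag{9}
$$

Below, estimates for $\mathbf w(t)$ use (9) only at earlier times. Estimates for $\mathbf x(t)$ additionally use the first two bounds at time $t$. The induction is therefore not circular.

Under (9), the projection acts coordinatewise and $1\le A(t)\le\bar A$. For $k\le N$, the valve $y_k$ has $\pi_k=w_0+w_k-P-\sigma w_{N+1}/\sqrt N$. With $r_0=0$, we obtain for $1\le k\le N$

$$
y_k(t)=1\ \text{ if }Z_k(t)\ge P+1,\qquad y_k(t)=0\ \text{ if }Z_k(t)\le P-2, \tag{10}
$$

$$
\xi_k(t)=\Big[\xi_k(t-1)+\frac{r_{k-1}w_{k-1}(t)-p_k\big(w_k(t)+w_0(t)/B+1/K\big)}{A(t)}\Big]_0^1. \tag{11}
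$$

We prove the following statement for $k=1,\dots,N$:

$$
\xi_k(t_k-1)\ge\tfrac34,\qquad Z_0(t_k)\le\tfrac2M,\qquad\xi_j(t_k-1)=y_j(t_k-1)=w_j(t_k)=0\ \text{ for }1\le j<k. \tag{H$_k$}
$$

Statement (H$_1$) follows from one iteration. Assume (H$_k$) and consider times up to $t_{k+1}$, or up to $T$ if $k=N$.

*Earlier blocks remain at rest.* Suppose $\xi_j(t-1)=y_j(t-1)=w_j(t)=0$ for all $1\le j<k$. Then (10) and (11) give $\xi_j(t)=y_j(t)=0$. The increment in (4) is

$$
-r_j\big[1+2\xi_{j+1}(t)-\xi_{j+1}(t-1)\big]\le0, \tag{12}
$$

so $w_j(t+1)=0$.

*Later blocks have little effect.* For $k<j\le N$ we have $Z_j\le p_jt_{k+1}\le1/M$. Hence $y_j=0$ and $\xi_{j+1}\le r_j(t_{k+1}+1)$. The squares of these last bounds sum to less than $1$. Only $\xi_k$ and $\xi_{k+1}$ remain, which proves the third bound in (9). All later blocks together add at most $\sum_{j>k}p_jt_{k+1}\le2/M$ to $Z_0$.

*Step 1: $\xi_k$ returns to zero and fills queue $k$.* For $t_k\le t\le t_k'$, let $I(t)=\sum_{\tau=t_k}^{t-1}p_k\xi_k(\tau)$. We have $Z_k(t_k)\le p_kt_k=1/M$ and $r_kt_k'\le q_kt_k'=1/M$. Consequently

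$$
w_k(t)=I(t)+O(1/M),\qquad w_0(t)=I(t)/B+O(1/M).
$$

By (6), $A(t)\ge\frac12(1+KI(t))$. The quantity $w_k+w_0/B+1/K$ lies between $\frac12(I+1/K)$ and $2(I+1/K)$. Since $r_{k-1}w_{k-1}=0$, the decrement $d(t)$ of $\xi_k$ in (11), before projection, satisfies

$$
\frac{p_k\,(I(t)+1/K)}{2\bar A}\le d(t)\le\frac{4p_k}K. \tag{13}
$$

This has three consequences.

- We have $\xi_k\ge\frac12$ for the first $\lfloor K/(16p_k)\rfloor$ iterations. Thus $I(t_k')\ge K/32-O(1/M)=P+3-O(1/M)$.
- The variable $\xi_k$ reaches zero within $2K\bar A/p_k+1$ iterations. For large $M$ this is before $t_k'=M/p_k$. By (11), it then stays zero.
- Once $I\ge B/4$, the variable $\xi_k$ vanishes within $8\bar A/(Bp_k)+1$ iterations. Hence $I\le B/4+8\bar A/B+O(1/M)=B/2+O(1/M)$.

In particular, $Z_k\le B$ and $w_0\le\frac12+O(1/M)$. The only further inflow to $Z_0$ comes from later blocks, so the first bound in (9) holds throughout the interval under consideration.

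*Step 2: the valve empties queue $0$.* In the $1/q_k$ iterations starting at $t_k'$, the queue $Z_k$ loses at most $1+2/M$. It stays above $P+1$, so $y_k=1$ throughout. These iterations end by $t_k''$, and therefore

$$
\sum_{t<t_k''}q_ky_k(t)\ge1. \tag{14}
$$

The values of $G_0$ over these iterations sum to at most $-1+2/M$, so $Z_0$ reaches zero. From then on $Z_0\le2/M$ on the interval under consideration. If $k=N$, no further step is needed. Suppose now that $k<N$.

*Step 3: the rule forgets.* For $t_k'''\le t\le t_{k+1}$, the definition of $h_\theta$ and (6) give

$$
A(t)\le\kappa\max\{\theta(1+L),\ 1+L\cdot O(1/M)\}\le2\kappa.
$$

By (10), the valve is closed whenever $Z_k\le P-2$. Considering the last time at which $Z_k>P-2$, we get

$$
Z_k(t)\ge P-2-q_k-2r_kt\qquad\text{for }t\ge t_k'. \tag{15}
$$

*Step 4: queue $k$ starts the next block.* In the $1/r_k$ iterations starting at $t_k'''$, we have $r_kt\le1+1/M$. Then (15) gives $w_k\ge P-5=2\kappa$. The positive term in the update (11) of $\xi_{k+1}$ is thus at least $r_k$ in each of these iterations. Its negative terms total at most $3p_{k+1}t_{k+1}=3/M$ before time $t_{k+1}$. So $\xi_{k+1}\ge1-3/M$ from the end of these iterations through time $t_{k+1}-1$.

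Meanwhile $G_k\le-r_k$, so $Z_k$ and $y_k$ vanish within $\lceil B/r_k\rceil$ iterations after $t_k'''$. After that, $w_k\le1$, and the increment (12) with $j=k$ is at most $-r_k$. So $w_k$ is exactly zero after at most $1/r_k+1$ more iterations. For large $M$, all this happens before $t_{k+1}-1=M/r_k-1$. This proves (H$_{k+1}$).

*The second bound in (9).* Let $1\le j\le N$. When $y_j>0$, we have $Z_j>P-2$, so $Z_j$ is not truncated. Hence at every iteration

$$
Z_j(t+1)\le Z_j(t)+p_j\xi_j(t)-q_jy_j(t).
$$

Since $\xi_j$ vanishes from time $t_j'$ on, every partial sum of $q_jy_j(t)$ is at most $p_jt_j'=M$. Thus $w_{N+1}\le\sigma\sqrt NM+O(1/M)\le2\sigma\sqrt NM$. This gives $\sigma w_{N+1}/\sqrt N\le2\sigma^2M=\frac14$ and completes the induction.

**The errors.** The functions $F$ and $G_{N+1}$ are linear, and every term of $F$ is nonnegative. Summing (14) over $k$ gives

$$
F(\overline{\mathbf x}(T))\ge\frac{PN}T,\qquad G_{N+1}(\overline{\mathbf x}(T))\ge\frac{\sigma\sqrt N-q_{N+1}T}T=\frac{3\sigma\sqrt N}{4T}.
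$$

In the same way, $Z_{N+1}(t)\ge\frac34\sigma\sqrt N$ for $T_N\le t\le T$. Since $N\ge\mu$ implies $\sigma\sqrt N\ge4$, the last valve has

$$
\pi_{N+1}(t)=w_{N+1}(t)-\tfrac12\sigma\sqrt N\ge\tfrac12.
$$

By Lemma 4 it is open, so $F(\mathbf x(t))\ge\frac12\sigma\sqrt N\,q_{N+1}=\sigma^2N/(8T)$. All three parts hold with $c=\sigma^2/8$. ∎

## 4. Convergence Time Analysis of the Discounted Rule

This section gives upper bounds for rule (3). Define

$$
S(t)=1+\sum_{\tau=1}^{t-1}\delta(\tau),\qquad\bar\alpha(t)=\max_{0\le\tau<t}\alpha(\tau).
$$

The first two parts of the next theorem adapt the proof of Theorem 2 in [1]. The third uses a multi-step drift argument of the kind used in [10].

**Theorem 3.** *Under Assumptions 1–3, Algorithm 1 with rule (3) satisfies the following for all $t\ge1$.*

1. *The errors obey*
$$
F(\overline{\mathbf x}(t))-F^*\le\frac{R^2\bar\alpha(t)S(t)}t,\qquad G_k(\overline{\mathbf x}(t))\le\frac{2\|\boldsymbol\lambda^*\|+C+R\sqrt{2\bar\alpha(t)S(t)}}t.
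$$
2. $\bar\alpha(t)\le\beta^2+L_f+2\|\mathbf L_{\mathbf g}\|(\|\boldsymbol\lambda^*\|+C)+\frac12R^2\|\mathbf L_{\mathbf g}\|^2S(t)$.
3. *Suppose Assumption 4 also holds. Let $H\ge2R^2\|\mathbf L_{\mathbf g}\|/\zeta$ be a positive integer, and suppose $\delta(\tau)\le1/H$ for all $\tau\ge t_0$. Then $\bar\alpha(t)$ is bounded in terms of $H,t_0,\zeta,D$ and the constants of the program.*

*Proof.* For $\mathbf x\in\mathcal X$ and $0\le s<t$,

$$
\begin{aligned}
\sum_{\tau=s}^{t-1}\alpha(\tau)\big[\|\mathbf x-\mathbf x(\tau-1)\|^2-\|\mathbf x-\mathbf x(\tau)\|^2\big]
&\overset{(a)}\le R^2\Big[\alpha(s)+\sum_{\tau=s+1}^{t-1}[\alpha(\tau)-\alpha(\tau-1)]_+\Big]\\
&=R^2\Big[\alpha(t-1)+\sum_{\tau=s+1}^{t-1}[\alpha(\tau-1)-\alpha(\tau)]_+\Big]\\
&\overset{(b)}\le R^2\bar\alpha(t)\Big[1+\sum_{\tau=s+1}^{t-1}\delta(\tau)\Big],
\end{aligned} \tag{16}
$$

where (a) is summation by parts with Assumption 3, and (b) uses (3).

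*Part 1.* Sum (5) with $\mathbf x=\mathbf x^*$. Using (16) and $\Phi(0)\le0$, we get

$$
\sum_{\tau<t}[F(\mathbf x(\tau))-F^*]+\Phi(t)\le R^2\bar\alpha(t)S(t).
$$

The objective bound follows from $\Phi(t)\ge0$ and convexity. Lemma 1 also turns this inequality into

$$
\|\mathbf Q(t)\|^2-2\|\boldsymbol\lambda^*\|\|\mathbf Q(t)\|\le C^2+2R^2\bar\alpha(t)S(t).
$$

Therefore

$$
\|\mathbf Q(t)\|\le2\|\boldsymbol\lambda^*\|+C+R\sqrt{2\bar\alpha(t)S(t)}. \tag{17}
$$

The constraint bound follows from $G_k(\overline{\mathbf x}(t))\le Q_k(t)/t$.

*Part 2.* We have $\bar\alpha(t)=\max_{\tau<t}a(\tau)$ and $\|\mathbf w(\tau)\|\le\|\mathbf Q(\tau)\|+C$. The right side of (17) bounds $\|\mathbf Q(\tau)\|$ for all $\tau\le t$. Hence

$$
\bar\alpha(t)\le\tfrac12(\beta^2+L_f)+\|\mathbf L_{\mathbf g}\|(\|\boldsymbol\lambda^*\|+C)+R\|\mathbf L_{\mathbf g}\|\sqrt{\bar\alpha(t)S(t)/2}.
$$

The last term is at most $\frac12\bar\alpha(t)+\frac14R^2\|\mathbf L_{\mathbf g}\|^2S(t)$. Rearranging proves the claim.

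*Part 3.* It suffices to bound $\hat Q=\|\mathbf Q(t)\|$ at each time $t$ where this norm attains its running maximum. The queue norm grows by at most $C$ per iteration. So $\hat Q\le(t_0+H)C$ if $t<t_0+H$.

Otherwise, sum (5) with $\mathbf x=\hat{\mathbf x}$ over $t-H\le\tau<t$. On this interval $\sum_kw_k(\tau)\ge\|\mathbf w(\tau)\|\ge\hat Q-(H+1)C$, and $\Phi(t)-\Phi(t-H)\ge-C^2/2$. By (16),

$$
\begin{aligned}
\zeta H\big[\hat Q-(H+1)C\big]&\le\tfrac12C^2+HD+2R^2\bar\alpha(t)\\
&\le\tfrac12C^2+HD+R^2\big[\beta^2+L_f+\|\mathbf L_{\mathbf g}\|(\hat Q+C)\big].
\end{aligned}
$$

Since $R^2\|\mathbf L_{\mathbf g}\|\le\zeta H/2$, this bounds $\hat Q$. ∎

In parts 2 and 3 of the next corollary, the worst case is over all starting points and all programs whose constants are at most a fixed, sufficiently large number. In part 2, the programs also satisfy Assumption 4, with $1/\zeta$ and $D$ at most that number.

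**Corollary 1.** *Consider Algorithm 1 with rule (3) under Assumptions 1–3.*

1. *The objective error is uniformly $O(1/t)$ if and only if $\sum_t\delta(t)<\infty$. The same equivalence holds for the constraint violation.*
2. *Under Assumption 4, if $\delta(t)=t^{-\gamma}$ with $0<\gamma<1$, the worst-case objective error is $\Theta(t^{-\gamma})$ as $t\to\infty$. If $\delta(t)\equiv\delta$, the worst-case limit superior of the objective error is $\Theta(\delta)$ as $\delta\to0$.*
3. *If $\delta(t)=1/t$, or if $\delta(t)$ is $1$ at powers of two and $0$ elsewhere, the worst-case objective error is $\Omega(\log t/t)$ and $O(\log^2t/t)$. The worst-case violation is $\Omega(\sqrt{\log t}/t)$ and $O(\log t/t)$.*

*Proof.*

1. If the sum is finite, $S(t)$ is bounded, and parts 1 and 2 of Theorem 3 apply. Otherwise the weights are fading, and Theorem 2 applies.
2. Parts 1 and 3 of Theorem 3 give the upper bounds. For $\delta(t)=t^{-\gamma}$ and $t<T$, we have $\omega(s,t)\le\exp(-(t-s)T^{-\gamma})$. Apply Theorem 1 with $W=\lceil T^\gamma\log(1/\theta)\rceil$. For constant $\delta$, apply it with $W=\lceil\delta^{-1}\log(1/\theta)\rceil$ and $T=\infty$.
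3. In both cases $h_\theta(s)=O(s)$ for $s\ge1$. So $T_N$ grows at most exponentially, and Theorem 2 applies with $N=\Theta(\log T)$. The upper bounds follow from Theorem 3 with $S(t)=O(\log t)$. ∎

On the examples used in part 3, $\bar\alpha(t)$ is bounded. For those schedules, the factors $S(t)$ and $\sqrt{S(t)}$ in part 1 of Theorem 3 are therefore both attained up to constants. The remaining gap comes from the possible growth of $\bar\alpha(t)$ without a Slater condition, which is not settled here.

## 5. Conclusion

This paper shows that the running maximum in the Yu–Neely parameter rule is needed for more than the proof. Among rules satisfying (2), bounded memory can prevent convergence on a four-variable program. Any fading memory destroys the dimension-free $O(1/\epsilon)$ convergence time, even on bounded domains with a zero Lagrange multiplier. For discounted maxima the boundary is exact: the guarantee survives precisely when the total discount is finite.
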